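# ASP FITS TO MULTI-WAY LAYOUTS OVER ALL PENALTY BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP fit to a balanced complete multi-way layout selects a penalty basis and a shrinkage vector by minimizing estimated risk. Beran (2005) justified this selection for a short list of bases, bounded signal-to-noise ratio, and Gaussian errors. We let the fit search all penalty bases and all polytone shrinkage vectors. Suppose that factor $k$ has $p_k$ levels, that $p=\prod_kp_k\to\infty$, and put $D=1+\sum_k(p_k-1)(p_k-2)/2$. For Gaussian errors whose variance is known or estimated from replicates, the fit attains the oracle risk asymptotically, uniformly over all means, if and only if $D\to\infty$ and $D/p\to0$. Otherwise no estimator does. The number of factors may grow. If there are at least four factors and the four largest $p_k$ are comparable, the maximal excess risk has order $D^{-1/2}$, which is the minimax order even for one prescribed basis. The sufficiency statement extends to i.i.d. errors from a fixed law with finite variance, given a fixed number of replicates and a variance estimator that is uniformly consistent in mean.

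*Key words and phrases:* Annihilator matrix, estimated risk, polytone shrinkage, factorial design, oracle inequality, minimax excess risk.

## 1. Introduction

Shrinkage in a multi-way layout is effective when the basis assigned to each factor suits the unknown means. The ASP method of Beran (2005), short for Adaptive Shrinkage on Penalty bases, obtains such bases from annihilator matrices and lets the data choose among them. This paper determines when that choice can be left entirely to the data.

Let $p_1$ be the largest number of levels and $\mathcal A$ the class of annihilator strings searched. Theorem 3.1 of Beran (2005) shows that the loss, risk and estimated risk of the ASP fit approach the risk of the best candidate. It assumes Gaussian errors, bounded signal-to-noise ratio, and

$$\#(\mathcal A)\,p_1^{-1/2}\to0,\qquad \#(\mathcal A)\,\mathrm E|\hat\sigma^2-\sigma^2|\to0. \tag{1.1}$$

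Thus the bases must be few and some factor must have many levels.

Section 3 gives finite-sample bounds for arbitrary annihilator classes, with constants free of the number of factors. For the full polytone shrinkage class, no bound on the signal is needed. Section 4 gives lower bounds. Under Gaussian errors with known or replicate-based variance, they show that adaptation over all annihilators is possible exactly when $D\to\infty$ and $D/p\to0$.

For example, take $k_0$ factors with $q$ levels each, under these assumptions. Adaptation over all annihilators holds as $p\to\infty$ if $q\ge3$ and $k_0\ge3$. It is impossible if $q=2$ or $k_0\le2$. For $q\ge3$ and $k_0\ge4$, the maximal excess risk of the ASP fit has the minimax order $q^{-1}k_0^{-1/2}$. The proof in Beran (2005) gives $\#(\mathcal A)q^{-1/2}$ for bounded signals.

The closest earlier work is that of Beran and Dümbgen (1998, 2010), on monotone and bimonotone shrinkage in a given basis, and of Beran (2007), on parametric families of symmetric linear estimators. Kneip (1994) and Bellec and Yang (2020) obtained oracle inequalities without a signal bound for totally ordered smoothers. Ma *et al.* (2015) did so for monotone shrinkage in a fixed basis under Gaussian priors. Dalalyan and Salmon (2012) aggregated possibly uncountable families of affine estimators, with a remainder that depends on a prior. Gerard and Hoff (2017) took a product basis from the higher-order singular value decomposition, tuned the shrinkage by an unbiased risk estimate, and assessed the result by simulation. To our knowledge, no earlier result covers selection over all product bases and polytone vectors. For fixed $k_0$, the order $q^{-1}$ is familiar from isotonic regression on a lattice (Han *et al.* (2019), Deng and Zhang (2020)), whose antichain argument we borrow.

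The main difficulty is that, for a large signal, a tiny rotation can change the fit completely. A net on the set of bases therefore gives no bound that is uniform in the means. We instead count polynomials, using the symmetric tensor moment method described by Harrow (2013). Related bounds for polynomial images are given by Zhang and Kileel (2023). An optimality property of the fitted level sets then lets us chain in counting measure, whatever the signal.

Three limitations should be stated. The signal bound is removed only for the full polytone class. The upper and lower rates do not match for every layout: for a $q\times q\times q$ layout and all bases, we place the minimax excess risk between orders $q^{-1}$ and $q^{-1/2}$. Finally, we give no algorithm for the nonconvex search over bases.

## 2. Model, penalty bases, and the polytone order

This section defines the candidate estimators and develops the combinatorial facts needed later. Throughout, $c$, $C$ and $p_0$ are positive absolute constants whose values may change from line to line.

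### 2.1 *Model*

Number the factors so that $p_1\ge\dots\ge p_{k_0}\ge2$, and let $\mathcal I=\prod_k\{1,\dots,p_k\}$. We observe

$$y_{ij}=m_i+e_{ij},\qquad i\in\mathcal I,\quad 1\le j\le j_0 .$$

Except in Subsection 3.3, the errors are independent $N(0,\sigma^2)$. Write $\eta=\mathrm Ey=Xm$ and $U_0=j_0^{-1/2}X$, so that $U_0'U_0=I_p$. The scaled cell averages are

$$x=U_0'y=\theta+\epsilon,\qquad \theta=U_0'\eta ,$$

where $\epsilon$ has i.i.d. components with mean zero and variance $\sigma^2$.

### 2.2 *Candidate estimators*

Let $u_k=p_k^{-1/2}(1,\dots,1)'$. An annihilator for factor $k$ is a matrix $A_k$ with rows of equal length and $A_ku_k=0$. It comes with an orthogonal matrix $U_k$ of eigenvectors of $A_k'A_k$, in order of increasing eigenvalue, whose first column is $u_k$. A string $A=(A_1,\dots,A_{k_0})$ determines the penalty basis $U=U_{k_0}\otimes\dots\otimes U_1$.

Every orthogonal $U_k$ with first column $u_k$ arises in this way. Indeed, let $A_k$ have the rows $2^{-p_k/2}s'\operatorname{diag}(0,1,\dots,p_k-1)U_k'$, where $s$ runs through all sign vectors. We write $\mathcal A_{\rm all}$ for the class of all strings. An *annihilator class* $\mathcal A$ is any nonempty class of strings whose set of bases is closed.

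Order the indices of each factor by $2<3<\dots<p_k$, with $1$ comparable only to itself. Give $\mathcal I$ the product order $\preceq$. Then $\mathcal I$ is a disjoint union of mutually incomparable products of chains, one for each ANOVA term, and $o=(1,\dots,1)$ is isolated. The *polytone class* $\mathcal F_P$ consists of the nonincreasing $f:\mathcal I\to[0,1]$ with $f_o=1$. The candidate estimators are

$$\hat\eta(f,A)=U_0U\operatorname{diag}(f)U'x,\qquad f\in\mathcal F_P,\quad A\in\mathcal A .$$

### 2.3 *Measures of size*

For a set $G$ of factors, put

$$\ell(G)=\Big[1+\sum_{k\in G}(p_k-1)(p_k-2)/2\Big]^{1/2}.$$

Then $D=\ell(\{1,\dots,k_0\})^2$, and $D-1$ is the dimension of the set of all penalty bases. Define

$$D_{\mathcal A}=\min\{D,\,1+\log\#(\mathcal A)\},\qquad \kappa=\min\frac{1+\log(\ell_2/\ell_3)}{(\ell_1\ell_2)^{1/2}} . \tag{2.1}$$

The second minimum is over partitions of the factors into three groups $G_1,G_2,G_3$, possibly empty, numbered so that $\ell_g=\ell(G_g)$ is nonincreasing in $g$. We have $D^{-1/2}\le\kappa\le D^{-1/4}$, the upper bound coming from two empty groups.

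The proofs use $K_0=\sum_kkp_k^2$ and $K=\min\{K_0,1+\log\#(\mathcal A)\}$. These satisfy

$$p_1^2/5\le D\le K_0\le6p_1^2+Cp/D,\qquad K\le C(D_{\mathcal A}+p/D). \tag{2.2}$$

Only the upper bound on $K_0$ needs an argument. The terms with $k\le3$ sum to at most $6p_1^2$, so let $k_0\ge4$. If $k_0p_2\le p_1$, then $K_0\le2p_1^2$. Otherwise, because $D\le k_0p_1^2$,

$$\sum_{k\ge4}kp_k^2\le k_0^2p_3p_4\le \frac{k_0^22^{4-k_0}p}{p_1p_2}\le \frac{k_0^42^{4-k_0}p}{D}\le \frac{Cp}{D}.$$

### 2.4 *Chains and upper sets*

Let $\mathcal I_G$ be the ordered index set of the factors in $G$.

**LEMMA 2.1.** a) *The set $\mathcal I_G$ can be partitioned into at most $C\#(\mathcal I_G)/\ell(G)$ chains.*

b) *There are a strictly increasing function $\rho$ on $\mathcal I$ and a number $\rho_0$ such that $\#\{\rho=\rho_0\}\ge p/(6D^{1/2})$.*

PROOF. We may assume $G\ne\emptyset$. Put $\rho_k(1)=0$ and $\rho_k(i)=i-1-p_k/2$ for $i\ge2$, and let $\rho(i)=\sum_{k\in G}\rho_k(i_k)$. Under the uniform law on $\mathcal I_G$, the summands are independent and centred, and $\operatorname{Var}\rho=(\ell(G)^2-1)/6$.

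Every product of finite chains has a symmetric chain decomposition (de Bruijn *et al.* (1951)). Hence $\mathcal I_G$ splits into chains on each of which $\rho$ takes the values $-s,-s+1,\dots,s$ for some $s$. Each such chain has exactly one point with $\rho\in\{0,1/2\}$.

Let $q$ be the largest number of levels in $G$. Let $\tilde\rho$ be $\rho$ without the corresponding summand, and let $\tau$ be its standard deviation. Given $\tilde\rho$, the event $\rho\in\{0,1/2\}$ has probability at most $2/q$, and is impossible unless $|\tilde\rho|\le q/2$. All summands are bounded by $q/2$, so the Berry–Esseen inequality gives $\Pr(|\tilde\rho|\le q/2)\le Cq/\tau$. Thus

$$\Pr(\rho\in\{0,1/2\})\le C/\max(q,\tau)\le C/\ell(G),$$

which proves part a.

For part b, take all factors. Chebyshev's inequality gives $\Pr(|\rho|\le D^{1/2})\ge5/6$, and $\rho$ takes at most $5D^{1/2}$ values in this range. $\square$

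Call $B\subset\mathcal I$ an *upper set* if $i\in B$ and $i\preceq j$ imply $j\in B$. Let $\mathcal B$ be the family of upper sets. The next lemma combines counting along chains (cf. Tsai (2019)) with the grid approximation of monotone sets (cf. Dudley (1999)).

**LEMMA 2.2.** *To every $B\in\mathcal B$ one can assign upper sets $B_0\subset B_1\subset\dots\subset B$ with $\#(B\setminus B_j)\le C2^{-j}p$, so that $B_j$ takes at most $\exp(\Lambda_j)$ values as $B$ varies. Here $\Lambda_j$ is nondecreasing and*

$$\sum_{j\ge0}(2^{-j}\Lambda_j/p)^{1/2}\le C\kappa,\qquad \log\#(\mathcal B)\le\sup_j\Lambda_j\le C\kappa p . \tag{2.3}$$

PROOF. Take a partition attaining $\kappa$, and let $L_g$ be the smallest power of two that is at least $\ell_g$. Cut the chains of Lemma 2.1 for $G_g$ into pieces of length at most $L_g$, using as few pieces as possible. Products of three pieces partition $\mathcal I$ into at most $Cp/(L_1L_2L_3)$ boxes. Place each box in the top corner of an $L_1\times L_2\times L_3$ grid. The trace of $B$ on the box is then an upper set of that grid.

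At stage $j$, divide side $g$ of each grid into $n_g=\min(2^j,L_g)$ equal intervals. Let $B_j$ be the smallest upper set of $\mathcal I$ containing all resulting cells that lie within the trace of $B$. Then $B_j\subset B_{j+1}\subset B$.

Round the trace inward to whole intervals, one direction at a time. Each rounding leaves an upper set of the grid and removes at most $L_g/n_g-1\le2^{-j}L_g$ points from each line in direction $g$. The final set is a union of cells. Each box therefore loses at most $3\cdot2^{-j}L_1L_2L_3$ points, which gives the bound on $\#(B\setminus B_j)$.

The retained cells of a box form an upper set of an $n_1\times n_2\times n_3$ grid. Counting lattice paths in each layer shows that there are at most $\binom{n_1+n_2}{n_2}^{n_3}$ such sets. We may thus take

$$\Lambda_j=\frac{Cp\,n_2n_3\{1+\log(n_1/n_2)\}}{L_1L_2L_3}.$$

Then $(2^{-j}\Lambda_j/p)^{1/2}$ is at most $C(L_1L_2)^{-1/2}$ times

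$$\begin{cases}(2^j/L_3)^{1/2}&\text{if }2^j\le L_3,\\ 1&\text{if }L_3<2^j\le L_2,\\ [2^{-j}L_2\{1+\log(2^j/L_2)\}]^{1/2}&\text{if }2^j>L_2.\end{cases}$$

Summation gives the first bound in (2.3). For $2^j\ge L_1$ we have $B_j=B$ and $\Lambda_j=CpL_1^{-1}\{1+\log(L_1/L_2)\}\le Cp(L_1L_2)^{-1/2}$. This gives the second. $\square$

## 3. ASP estimators over arbitrary annihilator classes

This section bounds the cost of selection by estimated risk, first under Gaussian errors and then under a second moment condition.

### 3.1 *Risk and its estimate*

The loss is $L(\hat\eta,m)=p^{-1}|\hat\eta-\eta|^2$ and the risk is $R(\hat\eta,m)=\mathrm EL(\hat\eta,m)$. Put $z=U'x$ and $\xi=U'\theta$. Note that $\operatorname{ave}(\xi^2)=|\theta|^2/p$ does not depend on $A$. Let $\hat\sigma^2\ge0$ be any variance estimator, and put $\Delta=\mathrm E|\hat\sigma^2-\sigma^2|$. With componentwise operations, the risk of a candidate and its estimate are

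$$r(f,A)=\operatorname{ave}[\sigma^2f^2+(1-f)^2\xi^2],\qquad \hat r(f,A)=\operatorname{ave}[\hat\sigma^2f^2+(1-f)^2(z^2-\hat\sigma^2)].$$

For a nonempty closed $\mathcal F\subset\mathcal F_P$, let $(\hat f,\hat A)$ be a measurable minimizer of $\hat r$ over $\mathcal F\times\mathcal A$, and let $\hat\eta_{ASP}=\hat\eta(\hat f,\hat A)$. The oracle risk is $R_*=\min_{\mathcal F\times\mathcal A}r$. The *excess risk* of an estimator is $R(\hat\eta,m)-R_*$. We measure adaptation by

$$\mathcal E(m)=\mathrm E|L(\hat\eta_{ASP},m)-R_*|+\mathrm E|\hat r(\hat f,\hat A)-R_*| .$$

This quantity bounds the absolute excess risk of the ASP fit. It also bounds the mean absolute error of $\hat r(\hat f,\hat A)$ as an estimate of that fit's loss or risk.

### 3.2 *Multiparametric bounds*

Put

$$\delta_0=D^{-1/4}+(D_{\mathcal A}/p)^{1/2},\qquad \delta=\kappa+(D_{\mathcal A}/p)^{1/2}\le\delta_0 .$$

**THEOREM 3.1.** *Suppose that the errors are Gaussian. The following bounds hold for every layout, every annihilator class $\mathcal A$, and every $m\in R^p$.*

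a) *If $V(f,A)$ is either $L(\hat\eta(f,A),m)$ or $\hat r(f,A)$, then*

$$\mathrm E\sup_{f\in\mathcal F_P,\,A\in\mathcal A}|V(f,A)-r(f,A)|\le C\big[\{\sigma^2+\sigma\operatorname{ave}(\xi^2)^{1/2}\}\delta_0+\Delta\big]. \tag{3.1}$$

b) *For every closed $\mathcal F\subset\mathcal F_P$, a bound of the same form holds for $\mathcal E(m)$.*

c) *For $\mathcal F=\mathcal F_P$,*

$$\mathcal E(m)\le C[\sigma^2\min(1,\delta)+\Delta]. \tag{3.2}$$

Parts a and b yield all conclusions of Beran's theorem with (1.1) weakened to $D\to\infty$, $D_{\mathcal A}/p\to0$ and $\Delta\to0$. Because $D_{\mathcal A}\le D$, no condition on $\mathcal A$ remains when $D=o(p)$. Part c has no term involving the size of the signal. It also replaces $D^{-1/4}$ by $\kappa$, which can be as small as $D^{-1/2}$.

Three lemmas prepare the proof. In all proofs we rescale so that $\sigma=1$, and $g$ denotes a standard normal vector in $R^p$.

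**LEMMA 3.1.** *Let $\Phi_1,\dots,\Phi_N$ be $R^p$-valued polynomials in $(U_1,\dots,U_{k_0})$, of degree at most two in the entries of each $U_k$. Let $\mathcal V$ consist of their nonzero values for $A\in\mathcal A$, rescaled to unit length. Then*

$$\mathrm E\sup_{v\in\mathcal V}(g'v)^2\le C(K+\log N).$$

PROOF. Fix an integer $d\ge1$, and let $\mathcal S$ be the span of $\{v^{\otimes d}:v\in\mathcal V\}$. The values of the polynomial $\Phi_s^{\otimes d}$ lie in the span of its coefficients. Their number is at most

$$\prod_k\binom{2d+p_k^2}{p_k^2}\le\prod_k(1-2^{-k})^{-2d}\,2^{kp_k^2}\le16^d\,2^{K_0}.$$

Here we used $\binom{a+b}{b}(1-t)^at^b\le1$ with $t=2^{-k}$, and $\prod_{k\ge1}(1-2^{-k})>1/4$. Also $\dim\mathcal S\le N\#(\mathcal A)$. Hence $\dim\mathcal S\le16^dN\exp(K)$.

Let $\gamma=g+\sqrt{-1}\,\tilde g$, where $\tilde g$ is an independent copy of $g$. For a real symmetric tensor $a$ of order $d$, Wick's formula gives $\mathrm E|\langle\gamma^{\otimes d},a\rangle|^2=2^dd!\,|a|^2$. Let $\{a_l\}$ be an orthonormal basis of $\mathcal S$. For every $v\in\mathcal V$,

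$$(g'v)^{2d}\le|\langle\gamma^{\otimes d},v^{\otimes d}\rangle|^2\le\sum_l|\langle\gamma^{\otimes d},a_l\rangle|^2 .$$

By Jensen's inequality,

$$\mathrm E\sup_{v\in\mathcal V}(g'v)^2\le(2^dd!\dim\mathcal S)^{1/d}\le32d\,\{N\exp(K)\}^{1/d}.$$

Take $d=\lceil K+\log N\rceil$. $\square$

For $T\subset\mathcal I$, let $P_{U,T}=U\operatorname{diag}(1_T)U'$. For a family $\mathcal T$ of subsets and $v\in R^p$, define

$$W_{\mathcal T}(v)=\sup_P\frac{|\epsilon'Pv|}{|Pv|},\qquad Q_{\mathcal T}=\sup_P|\epsilon'P\epsilon-\operatorname{tr}P| .$$

The suprema are over $P=P_{U,T}$ with $A\in\mathcal A$ and $T\in\mathcal T$, and $0/0=0$.

**LEMMA 3.2.** *Suppose that every set in $\mathcal T$ has at most $s$ elements, and put $K_{\mathcal T}=K+\log\#(\mathcal T)$. For every fixed $v$,*

$$\mathrm EW_{\mathcal T}(v)^2\le CK_{\mathcal T},\qquad \mathrm EQ_{\mathcal T}\le C\{(sK_{\mathcal T})^{1/2}+K_{\mathcal T}\}.$$

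PROOF. The first bound is Lemma 3.1 for the polynomials $P_{U,T}v$. For the second we use Gaussian decoupling. Let $g$ be independent of $\epsilon$. Jensen's inequality and rotation invariance give

$$\mathrm EQ_{\mathcal T}\le\mathrm E\sup_P|(\epsilon-g)'P(\epsilon+g)|=2\,\mathrm E\sup_P|g'P\epsilon| . \tag{3.3}$$

Apply the first bound given $\epsilon$, and use $|P\epsilon|^2\le s+Q_{\mathcal T}$. This yields $\mathrm EQ_{\mathcal T}\le C\{K_{\mathcal T}(s+\mathrm EQ_{\mathcal T})\}^{1/2}$. Since $\mathrm EQ_{\mathcal T}$ is finite, the claim follows. $\square$

The last lemma is a form of the level set inequalities of isotonic regression (cf. Robertson *et al.* (1988)). It converts inner approximation in counting measure into approximation of the data vector.

**LEMMA 3.3.** *Fix $A$ and let $f=1-h$ minimize $\hat r(\cdot,A)$ over $\mathcal F_P$. Let $0<t<1$ and $B=\{i:h_i>t\}$. For every upper set $B'\subset B$,*

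$$|P_{U,B\setminus B'}\,x|^2\le\hat\sigma^2\,\#(B\setminus B')/t .$$

PROOF. The vector $h$ minimizes $\sum_i(h_i^2z_i^2-2\hat\sigma^2h_i)$. Lowering it slightly on $B\setminus B'$ preserves the constraints. Indeed, suppose that $i\preceq j$, that $j\in B\setminus B'$, and that $i\notin B\setminus B'$. Then $i\notin B'$, because $B'$ is an upper set. Hence $i\notin B$ and $h_i\le t<h_j$.

The one-sided derivative therefore gives $\sum_{B\setminus B'}(h_iz_i^2-\hat\sigma^2)\le0$. Now use $h_i>t$ on $B$. $\square$

PROOF OF THEOREM 3.1. We may assume $\Delta<\infty$. For a candidate $(f,A)$, put $h=1-f$, $H=U\operatorname{diag}(h)U'$ and $P_t=P_{U,\{h>t\}}$. Its loss $L$ satisfies $pL=|\epsilon-Hx|^2$, while $p\hat r=|Hx|^2+\hat\sigma^2(p-2\operatorname{tr}H)$. Consequently,

$$\begin{aligned}p(L-\hat r)&=|\epsilon|^2-p-2(\epsilon'Hx-\operatorname{tr}H)-(\hat\sigma^2-1)(p-2\operatorname{tr}H),\\ p(\hat r-r)&=2\epsilon'H^2\theta+(\epsilon'H^2\epsilon-\operatorname{tr}H^2)+(\hat\sigma^2-1)(p-2\operatorname{tr}H).\end{aligned} \tag{3.4}$$

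Define

$$Y(f,A)=\int_0^1\big(|\epsilon'P_t\theta|+|\epsilon'P_t\epsilon-\operatorname{tr}P_t|\big)\,dt .$$

Because $H=\int_0^1P_t\,dt$ and $H^2=\int_0^12tP_t\,dt$,

$$|L-\hat r|+|\hat r-r|\le6Y(f,A)/p+2|\hat\sigma^2-1|+\big||\epsilon|^2/p-1\big| . \tag{3.5}$$

The last two terms have total expectation at most $2\Delta+(2/p)^{1/2}$, and $p^{-1/2}\le\min(1,\delta)$.

*Part a.* Partition $\mathcal I$ into $w\le CpD^{-1/2}$ chains by Lemma 2.1. Fix a unit vector $v$ and $0<u<1$. We shall cover the set $\{P_{U,B}v:A\in\mathcal A,\ B\in\mathcal B\}$.

By the volume bound, the admissible $U_k$ have a $2^{-k}u$-net in operator norm with at most $(3\cdot2^k/u)^{p_k^2}$ points. Taking either the product of these nets or the class itself gives a $u$-net of bases whose log-cardinality is at most $K\log(6/u)$. Moving $U$ to this net changes $P_{U,B}v$ by at most $2u$.

For $U$ in the net, attach to $B$ the $w$ integers

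$$\Big\lfloor wu^{-2}\sum_{i\in B\cap\Gamma}(U'v)_i^2\Big\rfloor ,$$

one for each chain $\Gamma$. Their sum is at most $w/u^2$, so there are at most $(6/u^2)^w$ possible lists. The traces of two upper sets on a chain are nested. Two sets with the same list therefore give vectors $P_{U,B}v$ within distance $u$.

The log covering number at radius $3u$ is thus at most $C(K+w)\log(6/u)$. The set contains $0$, so Dudley's entropy integral (Vershynin (2018), Section 8.1) gives, for every $v\in R^p$,

$$\mathrm E\sup_{A,B}|g'P_{U,B}v|\le C(K+w)^{1/2}|v| .$$

Apply this with $v=\theta$ and, through (3.3), with $v=\epsilon$. We obtain

$$\mathrm E\sup_{f,A}Y(f,A)\le C(K+w)^{1/2}(|\theta|+p^{1/2}).$$

By (2.2), $(K+w)/p\le C\delta_0^2$. Now (3.5) proves (3.1).

*Part b.* Let $S_1$ and $S_2$ be the suprema in (3.1) for the loss and the estimated risk. Then $|\hat r(\hat f,\hat A)-R_*|\le S_2$ and $|L(\hat\eta_{ASP},m)-R_*|\le S_1+2S_2$.

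*Part c.* Write $\hat Y=Y(\hat f,\hat A)$. We first show that

$$\mathrm E\hat Y\le Cp\{\min(1,\delta)+\Delta\}. \tag{3.6}$$

For the selected candidate, Lemma 3.3 with $B'=\emptyset$ gives $|P_t\theta|\le\hat\sigma(p/t)^{1/2}+|\epsilon|$. Hence

$$\hat Y\le W_{\mathcal B}(\theta)\,(2\hat\sigma p^{1/2}+|\epsilon|)+Q_{\mathcal B}. \tag{3.7}$$

We have $W_{\mathcal B}(\theta)\le|\epsilon|$, $Q_{\mathcal B}\le|\epsilon|^2+p$ and $\mathrm E\hat\sigma^2\le1+\Delta$. This proves (3.6) when $\delta>1$.

Suppose that $\delta\le1$. Put $M=K+\sup_j\Lambda_j$, and let $J$ be the least nonnegative integer with $2^{-J}p\le M$. For an upper set $B$, take the sets $B_j$ of Lemma 2.2 and put $B_{-1}=\emptyset$. Partition $B$ into

$$T_j=B_j\setminus B_{j-1}\quad(0\le j<J),\qquad T_J=B\setminus B_{J-1}.$$

Each $T_j$ is contained in $B\setminus B_{j-1}$, which has at most $s_j=C2^{-j}p$ elements. Let $\mathcal T_j$ be the nonrandom family of all possible $T_j$. Write $W_j$, $Q_j$ and $K_j$ for $W_{\mathcal T_j}(\theta)$, $Q_{\mathcal T_j}$ and $K_{\mathcal T_j}$. Then

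$$K_j\le K+2\Lambda_j\le2M\le Cs_j\quad(j<J),\qquad K_J\le M,\qquad s_J\le CM . \tag{3.8}$$

Apply this partition to $B=\{1-\hat f>t\}$, with $U$ the selected basis. Lemma 3.3 with $B'=B_{j-1}$ gives

$$|P_{U,T_j}\theta|\le|P_{U,T_j}x|+|P_{U,T_j}\epsilon|\le\hat\sigma(s_j/t)^{1/2}+(s_j+Q_j)^{1/2}.$$

Since $P_t=\sum_jP_{U,T_j}$, integration over $t$ yields

$$\hat Y\le\sum_{j=0}^J\Big[W_j\big\{2\hat\sigma s_j^{1/2}+(s_j+Q_j)^{1/2}\big\}+Q_j\Big].$$

Use the Cauchy–Schwarz inequality and Lemma 3.2, followed by (3.8) and (2.3):

$$\begin{aligned}\mathrm E\hat Y&\le C(1+\Delta)^{1/2}\sum_{j=0}^J\{(s_jK_j)^{1/2}+K_j\}\\&\le C(1+\Delta)^{1/2}\{(pK)^{1/2}+\kappa p+M\}.\end{aligned}$$

By (2.2) and $\kappa\ge D^{-1/2}$, we have $K\le Cp\delta^2$, and hence $M\le Cp\delta$. As $(1+\Delta)^{1/2}\delta\le\delta+\Delta$, inequality (3.6) follows.

Finally, let $(f_*,A_*)$ attain $R_*$, with corresponding matrix $H_*$. The candidate $f\equiv1$ has risk one, so $|H_*^2\theta|^2\le|H_*\theta|^2\le pR_*\le p$. By (3.4), $\mathrm E|\hat r(f_*,A_*)-R_*|\le Cp^{-1/2}+\Delta$. Moreover,

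$$-|\hat r(\hat f,\hat A)-r(\hat f,\hat A)|\le\hat r(\hat f,\hat A)-R_*\le\hat r(f_*,A_*)-R_* . \tag{3.9}$$

Together with (3.5) and (3.6), this proves (3.2). $\square$

The proof of (3.6) uses only the optimality of $\hat f$ for the basis in hand. Hence the right side of (3.2) also bounds $\mathrm E|L-\hat r|$ when the basis is chosen from $\mathcal A$ by any measurable rule, such as a local search, and $f$ then minimizes $\hat r$ over $\mathcal F_P$.

### 3.3 *Errors with finite variance*

Without normality, the components of $z$ need not be independent. The convergence statements nevertheless survive.

**THEOREM 3.2.** *Let $j_0$ be fixed, and let the errors be i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Consider a sequence of layouts and annihilator classes with $D\to\infty$ and $D_{\mathcal A}/p\to0$. Then the bounds of Theorem 3.1 hold with $\delta_0$ and $\delta$ replaced by a sequence that tends to zero and does not depend on $m$.*

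PROOF. By (2.2) and (2.3), $K_{\mathcal B}=o(p)$. We claim that

$$\sup_v\mathrm EW_{\mathcal B}(v)^2=o(p),\qquad \mathrm EQ_{\mathcal B}=o(p). \tag{3.10}$$

If $\zeta$ has independent centred components bounded by $b$, then $\mathrm E\Psi(\zeta)\le\mathrm E\Psi(b(\pi/2)^{1/2}g)$ for convex $\Psi$. To see this, write $\zeta_i$ as a conditional mean of $b$ times a symmetric sign, write that sign as a conditional mean of $(\pi/2)^{1/2}g_i$, and use Jensen's inequality. Thus Lemma 3.1 holds for $\zeta$, with an extra factor $Cb^2$.

Given $\tau>0$, truncate and recentre the components of $\epsilon$ to obtain such a $\zeta$, with $b=b(\tau)$, $\mathrm E\zeta_i^2\le1$ and $\mathrm E(\epsilon_i-\zeta_i)^2\le\tau^2$. Then

$$\mathrm EW_{\mathcal B}(v)^2\le Cb^2K_{\mathcal B}+2\tau^2p .$$

Replacing $\epsilon'P\epsilon-\operatorname{tr}P$ by

$$\sum_iP_{ii}(\zeta_i^2-\mathrm E\zeta_i^2)+\sum_{i\ne j}P_{ij}\zeta_i\zeta_j$$

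changes the expected supremum of its absolute value by at most $4\tau p$.

The diagonal of $P$ is a polynomial of the kind in Lemma 3.1 and has length at most $p^{1/2}$. The first sum therefore contributes at most $Cb^2(pK_{\mathcal B})^{1/2}$. The second sum is four times the average of $(1_S\zeta)'P(1_{S^c}\zeta)$ over all $S\subset\mathcal I$. Conditioning on $1_{S^c}\zeta$ and applying Lemma 3.1 bounds its contribution by $Cb(pK_{\mathcal B})^{1/2}$. Letting $p\to\infty$ and then $\tau\to0$ proves (3.10).

Relations (3.4), (3.5), (3.7) and (3.9) do not use normality. Also $\big||\epsilon|^2-p\big|\le Q_{\mathcal B}$ and $\sup Y\le|\theta|W_{\mathcal B}(\theta)+Q_{\mathcal B}$. Parts a and b now follow from (3.10). For part c, bound $\hat Y$ by (3.7). For the oracle, use $\mathrm E(\epsilon'H_*^2\theta)^2\le p$ and $|\epsilon'H_*^2\epsilon-\operatorname{tr}H_*^2|\le Q_{\mathcal B}$. $\square$

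## 4. Limits to adaptation

Throughout this section the errors are Gaussian and $\mathcal F=\mathcal F_P$. Let $\Theta=\{m:\operatorname{ave}(\xi^2)\le\sigma^2\}$.

**THEOREM 4.1.** *Estimators may use the true value of $\sigma^2$.*

a) *For every annihilator class, even a single string, and every estimator $\hat\eta$,*

$$\sup_{m\in\Theta}\{R(\hat\eta,m)-R_*\}\ge\sigma^2(cD^{-1/2}-C/p).$$

b) *If $\mathcal A=\mathcal A_{\rm all}$ and $p\ge p_0$, then for every estimator $\hat\eta$,*

$$\sup_{m\in\Theta}\{R(\hat\eta,m)-R_*\}\ge c\sigma^2\min\{1,\,D^{-1/2}+D/p\}.$$

c) *If $p\ge p_0$, there is an annihilator class for which the ASP estimator with $\hat\sigma^2=\sigma^2$ satisfies*

$$\sup_{m\in R^p}\{R(\hat\eta_{ASP},m)-R_*\}\ge c\sigma^2\min\{1,\,D^{-1/2}+(D/p)^{1/2}\}.$$

There are thus two obstructions. When $D$ is bounded, the polytone order leaves a fixed fraction of the shrinkage factors free. When $D$ is comparable to $p$ or larger, the best basis cannot be learned. By Theorem 3.1 there are no others.

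**COROLLARY 4.1.** *Suppose that $\hat\sigma^2=\sigma^2$, or that $j_0\ge2$ and $\hat\sigma^2$ is the within-cell mean square.*

a) *Let $\mathcal A=\mathcal A_{\rm all}$. Along any sequence of layouts with $p\to\infty$, the following are equivalent:*

- *$D\to\infty$ and $D/p\to0$;*
- *$\sup_{m\in R^p}\mathcal E(m)\to0$;*
- *some estimators satisfy $\limsup\sup_{m\in\Theta}\{R(\hat\eta,m)-R_*\}\le0$.*

*For fixed $k_0$, these conditions amount to $p_1^2/p\to0$.*

b) *Let $k_0\ge4$ and $p_1\le\lambda p_4$, and let $p$ exceed a constant depending on $\lambda$. For every annihilator class, the maximal excess risk of the ASP estimator over $R^p$ and the minimax excess risk both have order $\sigma^2D^{-1/2}$.*

c) *Let $\hat\sigma^2=\sigma^2$ and $p\ge p_0$, and suppose that $k_0\le4$ or $p_1\le\lambda p_3$. The supremum of the ASP excess risk over means and annihilator classes has order $\sigma^2\min\{1,D^{-1/2}+(D/p)^{1/2}\}$.*

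*The constants implicit in parts b and c depend only on $\lambda$.*

PROOF OF THEOREM 4.1. We begin with a Bayesian reduction. Let $\omega$ be random and, given $\omega$, let $\theta\sim N(0,U\operatorname{diag}(v)U')$. Here the basis $U$ comes from $\mathcal A$, the function $v:\mathcal I\to[0,1/2]$ is nonincreasing with $v_o=0$, and both may depend on $\omega$. Put

$$F=U\operatorname{diag}\{v/(1+v)\}U',\qquad \beta=\mathrm E|Fx-\mathrm E(Fx\mid x)|^2 .$$

We claim that every estimator satisfies

$$\sup_{m\in\Theta}\{R(\hat\eta,m)-R_*\}\ge(\beta-C)/p. \tag{4.1}$$

Since $Fx=\mathrm E(\theta\mid x,\omega)$ and $x$ is sufficient, every estimator has prior average risk at least $(\mathrm E|Fx-\theta|^2+\beta)/p$. Resetting the shrinkage factor at $o$ to one turns $F$ into a candidate. Hence the prior average of $R_*$ is at most $(\mathrm E|Fx-\theta|^2+1)/p$.

We may project $\hat\eta$ onto $\{U_0\theta:|\theta|^2\le p\}$, which does not increase its risk on $\Theta$. Outside $\Theta$ its risk is then at most $4|\theta|^2/p$. As $|\theta|^2$ is stochastically at most $\chi_p^2/2$, the complement of $\Theta$ contributes at most $C/p$ to the average excess risk. Finally, the left side of (4.1) is at least $-1/p$, as $m=0$ shows. These facts prove (4.1).

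*Part a.* Fix a basis from $\mathcal A$ and take $\rho,\rho_0$ from Lemma 2.1. For $i\ne o$, set $v_i=1/2$ if $\rho(i)<\rho_0$ and $v_i=0$ if $\rho(i)>\rho_0$. If $\rho(i)=\rho_0$, set $v_i=\omega_i/2$, where the $\omega_i$ are independent fair Bernoulli variables. By independence, each index of the last kind contributes the same positive absolute constant $\mathrm E\{z_i^2\operatorname{Var}(\omega_i\mid z_i)\}/9$ to $\beta$. Thus $\beta\ge cpD^{-1/2}-C$.

*Part b.* By (2.2), $D/p\le6p_1^2/p+C/D$. Also $D^{-1/2}+D/p\ge p^{-1/3}$, which absorbs terms $C/p$ when $p\ge p_0$. In view of part a and (4.1), it suffices to find a prior with $\beta\ge c\min(p_1^2,p)$ when $p_1$ exceeds an absolute constant. We use a Fano argument of the kind common in covariance estimation (cf. Cai *et al.* (2013)).

Put $q=p_1-1$, $N=p/p_1$, $N'=\max(N,4q)$ and $\nu=q(q-1)/2$. Consider the $2^\nu$ symmetric $q\times q$ matrices with zero diagonal and other entries $\pm1$. At least half have operator norm at most $C_0q^{1/2}$, for an absolute $C_0$ (Vershynin (2018), Section 4.4). Let $\omega$ be uniform on those matrices, and put

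$$\Omega=\tfrac56I_q+\tau\omega,\qquad \tau=c_0(N')^{-1/2}.$$

For a small absolute $c_0$, the eigenvalues of $\Omega$ lie in $[2/3,1]$.

Regard $\theta$ as a $p_1\times N$ matrix and identify $u_1^\perp$ with $R^q$. Given $\omega$, let the columns of $\theta$ lie in $u_1^\perp$ and be independent $N(0,\Omega^{-1}-I_q)$. This prior has the required form: complete $u_1$ to $U_1$ by eigenvectors of $\Omega^{-1}$, in decreasing order of eigenvalue.

The components $x_1,\dots,x_N$ in $u_1^\perp$ of the data columns are conditionally independent $N(0,\Omega^{-1})$, and $F$ acts on each as $I_q-\Omega$. Extend them to a sample $\mathbf X=(x_1,\dots,x_{N'})$ and put $\hat\omega=\mathrm E(\omega\mid\mathbf X)$. Further conditioning can only reduce the error in predicting $\Omega x_1$. By exchangeability, with $\|\cdot\|$ the Frobenius norm,

$$\beta\ge(N/N')\,\tau^2\,\mathrm E\|(\omega-\hat\omega)\mathbf X\|^2. \tag{4.2}$$

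The Kullback–Leibler divergence of $N(0,\Omega^{-1})$ from $N(0,\frac65I_q)$ is at most $C\tau^2\nu$. The mutual information of $\omega$ and $\mathbf X$ is therefore at most $Cc_0^2\nu$.

For a fixed symmetric matrix $a$, the event $\|\omega-a\|^2\le\nu/2$ allows at most $\nu/4$ sign disagreements above the diagonal. By Hoeffding's inequality, its prior probability is at most $2\exp(-\nu/8)$. Fano's inequality gives

$$\Pr(\|\omega-\hat\omega\|^2\le\nu/2)\le\frac{Cc_0^2\nu+\log2}{\nu/8-\log2}\le\frac14$$

for small $c_0$ and large $q$.

The least singular value of a standard Gaussian $q\times N'$ matrix is below $(N')^{1/2}-q^{1/2}-t$ with probability at most $\exp(-t^2/2)$ (Davidson and Szarek (2001), Theorem II.13). Since $\Omega^{-1}\ge I_q$, we have $\mathbf X\mathbf X'\ge(N'/16)I_q$ with probability at least $3/4$ for large $q$. Thus $\|(\omega-\hat\omega)\mathbf X\|^2\ge\nu N'/32$ with probability at least $1/2$. By (4.2), $\beta\ge c\nu N/N'\ge c\min(p_1^2,p)$.

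*Part c.* By (2.2), $(D/p)^{1/2}\le C(p_1p^{-1/2}+D^{-1/2})$. If $p_1\le3$, then $D\le p$ and part a suffices. For $p_1\ge4$, it is enough to find a class whose maximal ASP excess risk is at least $c\min(1,p_1p^{-1/2})-1/p$, because part a applies to that class too.

Put $s=\lfloor p_1/2\rfloor-1$ and $N=p/p_1$. Fix $U_2,\dots,U_{k_0}$ and a unit vector $v\perp u_1$. Let $U_1$ range over all admissible matrices whose column $s+2$ is $v$. For $t>0$ there is a $\theta$ such that $\xi_i=t\,1\{i_1=s+2\}$ in every one of these bases. Put

$$G=\{i:2\le i_1\le s+2\},\qquad O=\mathcal I\setminus(G\cup\{o\}).$$

The candidate $f=1_{G\cup\{o\}}$ is unbiased, so $pR_*\le(s+1)N+1$.

Fix $\epsilon$ and let $t\to\infty$. For each basis in the class, let $f=1-h$ minimize $\hat r$. Lemma 3.3 implies $h_iz_i^2\le p$ for all $i$. By monotonicity, $h_i\le p/(t-|\epsilon|)^2$ on $G$. Hence $h_i$ and $h_iz_i$ tend to zero on $G$, uniformly over the bases.

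The set $O$ is an upper set, and $z=U'\epsilon$ on it. Suppose that $h$ takes a value $a<1$ on $O$. Raising $h$ slightly on $O\cap\{h=a\}$ is feasible, so $\sum_{O\cap\{h=a\}}(az_i^2-1)\ge0$. This forces $a|\epsilon|^2\ge1$. For large $t$, the level set $\{h=a\}$ therefore lies within $O$. Its level can be moved in both directions, which gives $\sum_{\{h=a\}}(az_i^2-1)=0$. It follows that $\sum_Of_i(h_iz_i^2-1)=0$, and hence

$$\sum_O(h_i^2z_i^2-2h_i)=\sum_O(z_i^2-2-f_i^2z_i^2).$$

On the other hand, $pL=|P_{U,G\cup\{o\}}\epsilon|^2+\sum_Of_i^2z_i^2+o(1)$. Uniformly over the bases, we obtain

$$p\hat r+pL=p+|\epsilon|^2-2\#(O)+o(1).$$

The right side does not depend on the basis, apart from the remainder. In the limit, minimizing estimated risk thus maximizes loss. By Fatou's lemma,

$$\liminf_{t\to\infty}pR(\hat\eta_{ASP},m)\ge\mathrm E\max_U|P_{U,G}\epsilon|^2. \tag{4.3}$$

Take $2s$ orthonormal vectors perpendicular to $u_1$ and $v$. The coordinates of the columns of $\epsilon$ along them form two independent standard Gaussian $s\times N$ matrices $Z_1,Z_2$. For any orthogonal $s\times s$ matrix $\Gamma$, columns $2,\dots,s+1$ of $U_1$ can be chosen to give the coordinates $2^{-1/2}(Z_1+\Gamma Z_2)$. Maximizing over $\Gamma$ shows that the right side of (4.3) is at least $(s+1)N+\mathrm E\sum_ld_l$, where the $d_l$ are the singular values of $Z_2Z_1'$.

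Gaussian moment calculations give $\mathrm E\sum d_l^2=s^2N$ and

$$\mathrm E\sum d_l^4=s^2N\{(s+1)(s+N+1)+sN+2\}\le Cs^3N(s+N).$$

By Hölder's inequality and $s\ge p_1/5$,

$$\mathrm E\sum d_l\ge\frac{(\mathrm E\sum d_l^2)^{3/2}}{(\mathrm E\sum d_l^4)^{1/2}}\ge c\,sN\Big(\frac s{s+N}\Big)^{1/2}\ge c\,p\min(1,p_1p^{-1/2}).$$

Subtracting the bound on $pR_*$ completes the proof. $\square$

PROOF OF COROLLARY 4.1. For either variance estimator, $\Delta\le\sigma^2(2/p)^{1/2}$. Part a follows from (3.2), Theorem 4.1b, and $p_1^2/5\le D\le k_0p_1^2$.

Suppose that $p_1\le\lambda p_3$, and group the factors by the residue of $k$ modulo three. Then

$$\ell_1^2-\ell_3^2\le p_1^2\le\lambda^2p_3^2\le5\lambda^2\ell_3^2 .$$

Hence $\kappa$ has order $D^{-1/2}$. Under the assumptions of part b, we also have $D^2\le k_0^2p_1^4\le k_0^22^{4-k_0}\lambda^4p\le C\lambda^4p$. So $\delta$ has order $D^{-1/2}$, and part b follows from (3.2) and Theorem 4.1a.

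Part c follows from (3.2) and Theorem 4.1c whenever $\kappa$ is at most a multiple of $D^{-1/2}+(D/p)^{1/2}$. The case $p_1\le\lambda p_3$ was just treated. If $k_0\le2$, then $D/p\ge1/5$. If $k_0$ is three or four, use the groups $\{1\}$, $\{2\}$ and $\{3,\dots,k_0\}$. Since $p\le p_1p_2p_3^2$,

$$\kappa\le C(p_1p_2)^{-1/2}\{1+\log(p_2/p_3)\}\le Cp_1p^{-1/2}\le C(D/p)^{1/2}.\qquad\square$$
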